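# Optimal consensus times and learning rates in the all-or-nothing public goods game on networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a network who play the all-or-nothing public goods game and learn by exponential moving average. Meylahn showed that, with a constant learning rate, they eventually all contribute or all defect. We determine how long this can take, and for which decreasing learning rates it remains true. For a class of payoff distributions containing the one in Meylahn's simulations, the worst-case consensus time over connected networks of $N$ agents with learning rate $\alpha$ is $\exp(\Theta(N/\alpha))$. For the same class, nonincreasing rates $\alpha_t$ give almost sure consensus on every connected network if and only if $\sum_{s<t}\alpha_s/\log t\to\infty$ and $\limsup\alpha_t\log t=\infty$. For power-law distributions we also prove polynomial convergence on regular networks and give a degree condition for metastability.

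## 1 Introduction

A good that any one participant can spoil is provided only when the participants trust each other. Meylahn [1] models the learning of such trust by an all-or-nothing public goods game, played repeatedly in the neighborhoods of a network. The main result of [1] is that disagreement about trust cannot last forever. We ask how long it can last, and whether it becomes permanent when agents grow less responsive over time.

### 1.1 Literature: General

Learning from random binary actions is well understood when action probabilities are linear in the beliefs. Abrahamsson, Danev and Larsson [4] prove almost sure consensus in the constant-rate model of Leshem and Scaglione [3]. Aletti, Crimaldi and Ghiglietti [5] allow varying rates in a related linear model. There the common limit belief is almost surely extreme exactly when $\sum\alpha_t^2=\infty$.

Nonlinear responses can delay absorption. Pemantle and Skyrms [6] obtain trapping times exponential in the inverse discount rate for discounted reinforcement models. Masuda, Gibert and Redner [7] argue that opposing preferences make the consensus time of a voter model exponential in the population size. Logarithmic thresholds for escaping stable states are familiar from Hajek's work on simulated annealing [8].

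### 1.2 Literature: All-or-nothing, and learning

Meylahn, den Boer and Mandjes [2] prove consensus for pairwise trust games in a fully mixed population. Proposition 1 of [1] extends this to group games on connected networks, with a constant learning rate and no bound on the time. The simulations in [1] converge quickly on regular graphs and slowly on random geometric graphs. On that basis [1] conjectures metastability and a heavy-tailed convergence time. It also asks which networks are metastable, and whether decreasing learning rates stabilize disagreement.

### 1.3 Research gap and contributions

We strengthen [1, Proposition 1] in two directions. Proposition 1 below gives, under weaker assumptions, an exponential tail bound valid on every connected network. It also gives networks on which the bound is attained, up to the constant in the exponent. Proposition 2 characterizes the nonincreasing learning rates that guarantee consensus on all networks. Proposition 3 then separates fast from metastable networks by their degrees.

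The plan of first spreading defection and then sustaining it comes from [1, 2], and Lemma 3 is a drift argument in the style of Hajek [9]. The main new steps are a way to spread defection at a cost per agent that does not depend on the network (Lemma 1), and a weighted potential that protects a region from a neighbor of the opposite bias (Lemma 4).

## 2 The model

We use the model of [1], except that the learning rate may vary.

### 2.1 Base game

Each member of a group either contributes (action 1) or defects (action 0). Defecting pays 1. Contributing pays a privately observed reward $\lambda$ if the whole group contributes, and 0 otherwise. Rewards are i.i.d. over players and rounds, and $F$ is the distribution function of $1/\lambda$.

### 2.2 Population model

Let $G=(V,E)$ be a connected graph with $N\ge3$ vertices, degrees $d_v$ and closed neighborhoods $N[v]$. In round $t=0,1,\dots$ a focal agent $v_t$ is drawn uniformly and independently, and the group $K_t=N[v_t]$ plays. We call a round with focal agent $v$ a play of *game $v$*.

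### 2.3 Agent belief

The initial beliefs $x_i(0)$ are independent and uniform on $[0,1]$. Let $a_j(t)$ be the action of player $j$. Each $i\in K_t$ updates by

$$x_i(t+1)=(1-\alpha_t)x_i(t)+\alpha_t y_i(t),\qquad y_i(t)=\frac1{d_{v_t}}\sum_{j\in K_t\setminus\{i\}}a_j(t), \tag{1}$$

and the other beliefs do not change. The rates $\alpha_t\in(0,1)$ are deterministic and nonincreasing, and we put $A_t=\sum_{s<t}\alpha_s$. Note that $\sum_{K_t}y_i=\sum_{K_t}a_i$.

### 2.4 Agent actions

A myopic player in game $v$ contributes when $\lambda x_i^{d_v}\ge1$. We may therefore write

$$a_i(t)=\mathbf 1\{U_i(t)\le F(x_i(t)^{d_{v_t}})\},$$

where the $U_i(t)$, $i\in V$, are independent uniform variables. Let $\mathcal F_t$ be the history before round $t$. *Mirroring* means replacing $(x,a,U)$ by $(1-x,1-a,1-U)$, which preserves (1).

Throughout we assume:

**(A1)** $0<F<1$ on $(0,1)$, and there are $\kappa\ge1$ and $\gamma\in(0,1]$ such that $F(u)$ and $1-F(1-u)$ are at most $\kappa u^\gamma$ for $u\in[0,1]$.

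The assumptions of [1], which include finite derivatives at the endpoints, give (A1) with $\gamma=1$. Some statements need more:

**(A2)** In addition, $F(u)$ and $1-F(1-u)$ are at least $\kappa^{-1}u^{1/\gamma}$.

**(A3)** There are $\eta\in(0,1]$ and $r_0\in\mathbb N$ such that, for all $x\in[0,1]$,
$$F(x^2)\ge x+\eta x(1-x),\qquad F(x^{2r_0})\le x-\eta x(1-x).$$

Condition (A3) says that groups of three favor contribution while large groups favor defection. It gives $u^{1/2}\le F(u)\le u^{1/(2r_0)}$, and hence (A1) and (A2).

Every $F(u)=u^\beta$ with $0<\beta<1/2$ satisfies (A3). Take the least $r_0$ with $2r_0\beta>1$, and compare $x^{2\beta-1}$ and $x^{2r_0\beta-1}$ with their tangents at 1. The simulations of [1] use $\beta=1/4$, for which $r_0=3$.

## 3 Public goods on networks

The *consensus time* $T\le\infty$ is the least $t$ such that all actions in rounds $t,t+1,\dots$ are equal. Put $B_i(s,t)=\sum_{s\le n<t}\alpha_n\mathbf 1\{i\in K_n\}$. Agent $i$ plays in each round with probability at least $1/N$, and $1-e^{-u}\ge u/2$ on $[0,1]$. Hence

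$$\mathbb E[e^{-\gamma B_i(s,t)}\mid\mathcal F_s]\le e^{-\gamma(A_t-A_s)/(2N)}. \tag{2}$$

If $A_t\to\infty$, it follows that $B_i(0,t)\to\infty$ almost surely. In that case $T<\infty$ implies that all beliefs converge to the common action, which is the conclusion of [1, Proposition 1].

Positive constants $c,C,N_0$ depend only on $F$ unless stated otherwise. Define

$$h(u)=\log\frac1{1-F(u)},\qquad \Lambda(\alpha)=\sum_{n\ge1}h(e^{-n\alpha/4}).$$

By (A1), $\Lambda(\alpha)$ is finite, and its terms with $n\le4/\alpha$ show that $\Lambda(\alpha)\ge c/\alpha$. Under (A2),

$$\Lambda(\alpha)\le\frac4\alpha\int_0^\infty h(e^{-s})\,ds\le \frac C\alpha.$$

Under (A3), we build a network $G_N$ from two rings of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. The first is a cycle. In the second, each vertex is adjacent to the $r_0$ nearest vertices on either side. A single edge joins the rings. For $F(u)=u^{1/4}$ the maximum degree of $G_N$ is 7.

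### 3.1 Main theoretical results

**Proposition 1 (Time to consensus).** *Let $\alpha_t=\alpha\in(0,1)$ be constant.*

*(i) On every connected network, from any initial beliefs,*
$$\mathbb P(T>t)\le\exp\big(1-t\,e^{-CN\Lambda(\alpha)}\big)\qquad\text{for all }t\ge0.$$
*Under (A2), $\Lambda(\alpha)$ may be replaced by $1/\alpha$.*

*(ii) Under (A3), on $G_N$ with $N\ge N_0$, we have $\mathbb P(T\le e^{cN/\alpha})\le e^{-cN}$.*

*Thus, under (A3), the maximum of $\log\mathbb ET$ over connected networks of $N\ge N_0$ agents is $\Theta(N/\alpha)$, uniformly in $\alpha$.*

The simulations of [1] record the time $\tau$ at which the beliefs first come within $\epsilon$ of $(0,\dots,0)$ or $(1,\dots,1)$. If $T\le t$ and $\tau>2t$, then some agent plays at most $\log\epsilon/\log(1-\alpha)$ times in rounds $t,\dots,2t-1$, which is exponentially unlikely in $t$. So $\tau$ also has an exponential tail, even after averaging over networks of a given size. The heavy tail conjectured in [1] can hold only over a finite range of times.

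**Proposition 2 (Decreasing learning rates).** *Under (A3), $T<\infty$ almost surely on every connected network if and only if*

$$\frac{A_t}{\log t}\to\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\alpha_t\log t=\infty. \tag{3}$$

*More precisely:*

*(i) Under (A2), if $A_t/\log t\to\infty$ and $\limsup\alpha_t\log t>CN$, then $T<\infty$ almost surely on every connected network of $N$ agents.*

*(ii) Under (A2), if $A_t/\log t\not\to\infty$, then $T=\infty$ almost surely on every sufficiently long cycle.*

*(iii) Under (A3), if $N\ge N_0$ and $\alpha_t\log(t+2)\le cN$ for all $t$, then $\mathbb P(T=\infty)\ge1/2$ on $G_N$.*

The equivalence follows from (i)–(iii), since failure of the second condition in (3) puts us in case (iii) for large $N$. For example, rates of order $(\log t)^{-s}$ guarantee consensus exactly when $s<1$. No polynomially decreasing rate does.

We prove the convergence statements first, and then the obstructions.

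### 3.2 Reaching consensus

**Lemma 1 (Defection spreads at linear cost).** *Suppose $\alpha_t\ge\alpha_*>0$ for all $t$, and let $s\ge 0$ and $\ell\ge8N^2$ be integers. Given $\mathcal F_s$, with probability at least*
$$p(\alpha_*)=\exp\big(-26N-7N\Lambda(\alpha_*)\big),$$
*either nobody defects in rounds $s,\dots,s+\ell-1$, or nobody contributes from round $s+2\ell$ on.*

*Proof.* Condition on the history up to and including the first of these $\ell$ rounds that contains a defection. It suffices to show that, with probability at least $p(\alpha_*)$, contributions cease forever within $8N^2$ further rounds.

We prescribe a sequence of events. The *cost* of each is minus the logarithm of its probability given the earlier ones, so costs add. Put $\delta=\alpha_*/4$ and $\Lambda=\Lambda(\alpha_*)$. The terms of $\Lambda$ are nonincreasing, so in game $v$

$$\text{a player with }x_i^{d_v}\le e^{-n\delta}\text{ defects at cost at most }h(e^{-n\delta})\le\Lambda/n. \tag{4}$$

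Call an agent *doubtful* if $x_i\le1-\delta$. By (1), a player who sees at least a quarter of the co-players defect is doubtful afterwards. A player who sees any defection in game $v$ has $x_i\le1-\delta/d_v$ afterwards.

**Step 1: a first doubtful agent.** Suppose $j$ has just defected in game $v$. Require that game $v$ is played again and that all co-players of $j$ defect. Then $j$ is doubtful. If $d_j\ge2$, put $o=j$. Otherwise require that game $j$ is played next and that $j$ defects, and let $o$ be the neighbor of $j$. In both cases $o$ is doubtful, and $d_o\ge2$ because $N\ge3$. By (4), the cost is at most $2\log N+N\Lambda$.

**Step 2: layers.** Let $V_0,\dots,V_m$ be the sets of vertices at distance $0,\dots,m$ from $o$, where $m$ is the largest distance. Layers with other indices are empty.

For $k<m$, build $P_k\subseteq V_k$ greedily. Starting from the empty set, add a vertex $v\in V_k$ whenever more than $d_v/2$ of its neighbors lie in $V_{k+1}\setminus N[P_k]$. Here $N[P_k]=\bigcup_{u\in P_k}N[u]$. When this stops, put $Y_k=V_0\cup\dots\cup V_k\cup N[P_k]$. Then:

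(a) $\sum_{v\in P_k}d_v\le2|V_{k+1}|$.

(b) Each $v\in P_k$ has $f_v>d_v/2$ neighbors in $V_{k+1}$, and $f_v-1\ge d_v/4$. Indeed, $v$ either equals $o$ or also has a neighbor in $V_{k-1}$. So $d_v\ge2$ and $f_v\ge2$.

(c) Each $v\in V_k$ lies in $Y_k$, as do at least half of its neighbors.

**Step 3: the order of the games.** Generate the subsequent focal agents as the successive rings of independent rate-one Poisson clocks, one per vertex. For $k<m$, *phase $k$* is the clock interval $(3k,3k+3]$. With time measured from the start of the phase, require three sweeps:

1. Each $v\in P_k$ rings once in $\big(1-\frac1{d_v},\,1-\frac1{d_v+1}\big)$.
2. Each $v\in P_k$ rings once in $\big(1+\frac1{d_v+1},\,1+\frac1{d_v}\big)$.
3. Each $v\in V_k$ rings once in $(2,3)$.

Require also that there are no other rings in $V_{k-2}\cup\dots\cup V_{k+2}$ during phase $k$. Sweep 1 runs through $P_k$ in nondecreasing order of degree, and sweep 2 in nonincreasing order.

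Each clock is constrained for at most 15 time units. By (a), the cost is at most

$$15N+2\sum_k\sum_{v\in P_k}\log\big(d_v(d_v+1)\big)\le23N.$$

There are at most $3N$ prescribed rings. The number of unconstrained rings during the phases has mean at most $3N^2$, so at cost at most $\log2$ we may require it to be at most $6N^2$. Step 1 and the phases then take at most $8N^2$ rounds.

**Step 4: the actions.** Condition on the clocks. Call a round a *background round* if it occurs after the last phase, or in phase $k$ with focal agent in $V_0\cup\dots\cup V_{k-3}$. Require all players in background rounds to defect. During phase $k$, agents in $V_0\cup\dots\cup V_{k-2}$ play only background rounds, and agents in $V_{k-1}\cup V_k\cup V_{k+1}$ play only in the sweeps.

We show by induction that all agents in $V_0\cup\dots\cup V_k$ are doubtful at clock time $3k$. This holds for $k=0$. Assume it for some $k<m$.

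*In sweep 1, require each focal agent $v$ to defect.* Either $v$ has not yet played in this phase and is doubtful, or $v$ last saw a defection in a game $u$ with $d_u\le d_v$. In both cases $x_v\le1-\delta/d_v$, so the cost is at most $\Lambda$.

*In sweep 2, require all players in $V_{k+1}$ to defect.* By (b), each such game leaves all its players doubtful. Consider a player $j\in V_{k+1}$ in game $v$. If $j$ has already played in sweep 2, then $j$ is doubtful. Otherwise $d_v$ is the largest degree among the games of $P_k$ containing $j$, and $j$ last played in sweep 1 and saw a defection there. In both cases $x_j\le1-\delta/d_v$, so each required defection costs at most $\Lambda$. The first two sweeps involve the same agents, so all of $Y_k$ is now doubtful.

*In sweep 3, require all players in $Y_k$ to defect.* By (c), every player sees at least half of the co-players defect and is doubtful afterwards. By (4) with $n=d_v$, game $v$ costs at most $(d_v+1)\Lambda/d_v\le2\Lambda$. Every agent of $V_{k+1}$ plays in this sweep, which completes the induction.

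Over all phases, the three sweeps cost at most $N\Lambda$, $2N\Lambda$ and $2N\Lambda$. Finally, an agent enters its first background round doubtful and plays only background rounds from then on. Its belief in the $n$th of them is at most $e^{-n\delta}$, so all its background defections together cost at most $\Lambda$. The total cost is at most $2\log N+23N+\log2+7N\Lambda\le26N+7N\Lambda$. ∎

Call round $t\ge1$ a *switch* if the actions in rounds $t-1$ and $t$ are not all equal. Let $\sigma_s>s$ be the first switch after round $s$. Then $T\le s$ exactly when $\sigma_s=\infty$.

**Lemma 2 (Long agreement is rarely broken).** *For finite $t>s$,*
$$\mathbb P(\sigma_s=t\mid\mathcal F_s)\le\kappa N^2e^{-\gamma(A_t-A_s)/(2N)}.$$

*Proof.* For $t=s+1$ the bound exceeds one. Otherwise the event requires that all actions in rounds $s,\dots,t-1$ agree and that the other action occurs in round $t$.

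After a run of defections, $x_i(t)\le e^{-B_i(s,t)}$. After a run of contributions, $1-x_i(t)^d\le Ne^{-B_i(s,t)}$ for all $d<N$. In either case, (A1) shows that agent $i$ takes the other action with probability at most $\kappa Ne^{-\gamma B_i(s,t)}$. Sum over $i$ and use (2). ∎

*Proof of Proposition 1(i).* Write $p=p(\alpha)$ and $\Lambda=\Lambda(\alpha)$. All estimates are uniform in the initial beliefs. By Lemma 2 and $1/\alpha\le C\Lambda$, we can choose an integer $\ell\ge8N^2$, at most polynomial in $N\Lambda$, with $\mathbb P(\ell\le\sigma_0<\infty)\le p/2$. Lemma 1 then gives $\mathbb P(T\le2\ell)\ge p/2$.

Define stopping times $S_0=0$ and $S_{k+1}=\sigma_{S_k+2\ell}+1$. We have $\mathbb P(S_1<\infty)\le1-p/2$. By Lemma 2, $\mathbb P(S_1=2\ell+1+j)\le\kappa N^2e^{-\gamma\alpha j/(2N)}$. So there is $Q\ge2\ell$, at most polynomial in $N\Lambda$, with

$$\mathbb E[S_1e^{S_1/Q};S_1<\infty]\le Q.$$

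Put $\theta=p/(4Q)$. Since $e^u\le1+ue^u$,

$$\mathbb E[e^{\theta S_1};S_1<\infty]\le1-p/2+\theta Q=1-p/4.$$

The strong Markov property gives $\mathbb E[e^{\theta S_k};S_k<\infty]\le(1-p/4)^k$. Almost surely there is a last finite $S_k$, and $T\le S_k+2\ell$ for that $k$. Summing over $k$ gives $\mathbb Ee^{\theta T}\le4e/p$.

By Jensen's inequality, $\mathbb Ee^{\theta'T}\le e$ for $\theta'=\theta/\log(4e/p)\ge e^{-CN\Lambda}$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 2(i).* Under (A2), $p(\alpha)\ge e^{-C_1N/\alpha}$ for some $C_1\ge1$. Take $C=8C_1$, and let $R\to\infty$ along integers with $\alpha_R\log R\ge CN$. Then $p(\alpha_R)\ge R^{-1/8}$.

Put $\ell=\lceil R^{1/4}\rceil$, and divide the first $n=3\ell^2$ rounds into $\ell$ blocks of length $3\ell$. Replacing $\alpha_t$ by $\max(\alpha_t,\alpha_R)$ does not affect these rounds, so Lemma 1 applies. Given the past, each block contains $\ell$ consecutive rounds of equal actions with probability at least $R^{-1/8}$. If such a run occurs and $T>n$, the run must eventually be broken. By Lemma 2,

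$$\mathbb P(T>n)\le(1-R^{-1/8})^\ell+\kappa N^2\sum_{s<n}\ \sum_{t\ge s+\ell}e^{-\gamma(A_t-A_s)/(2N)}.$$

The first term tends to zero. At most $R^2$ terms of the sum have $t\le R$. In each of them $A_t-A_s\ge\ell\alpha_R\ge R^{1/4}/\log R$, so their total tends to zero.

For $t>R$ we have $A_t\ge R\alpha_R\ge R/\log R\ge2n\ge2A_s$. Since $A_t/\log t\to\infty$, these terms are at most $t^{-2}$ once $R$ is large. Their total is at most $n/R\to0$. Hence $\mathbb P(T=\infty)=0$. ∎

### 3.3 Delaying and preventing consensus

There are two obstructions. The first is that agents may forget their initial beliefs too slowly.

*Proof of Proposition 2(ii).* Choose $M$ with $A_t\le M\log t$ for infinitely many $t$, and fix an agent $i$ on the $N$-cycle. This agent plays in each round with probability $3/N$. So $\exp(B_i(0,t)-6A_t/N)$ is a nonnegative supermartingale, and is almost surely bounded. By (1), the quantity $m(t)=\min(x_i(t),1-x_i(t))$ satisfies

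$$m(t)\ge m(0)\exp\big(-B_i(0,t)/(1-\alpha_0)\big).$$

Fix either action. By (A2), agent $i$ plays it in round $t$ with conditional probability at least

$$(\kappa N)^{-1}m(t)^{2/\gamma}\ge We^{-C'A_t/N}.$$

Here $W>0$ is random but does not depend on $t$, and $C'=12/(\gamma(1-\alpha_0))$. Along the chosen subsequence, the sum of these probabilities up to round $t$ is at least $Wt^{1-C'M/N}$. This diverges when $N>C'M$.

By the conditional Borel–Cantelli lemma [10, §12.15], adapted events whose conditional probabilities have infinite sum occur infinitely often, almost surely. So both actions are played infinitely often. ∎

The second obstruction is that the network may push the beliefs away from both consensus states.

**Lemma 3 (Two barriers delay consensus).** *Let $Z^0,Z^1$ be bounded adapted processes, let $b,\theta>0$, and let $\zeta\in(0,1)$. Suppose that for $k=0,1$ and every $t$:*

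- *$Z^k_{t+1}-Z^k_t\ge\alpha_t\xi$ for a random variable $\xi=\xi^k_t$ with $|\xi|\le1/\theta$;*
- *$\mathbb E[\xi-\theta\xi^2\mid\mathcal F_t]\ge0$ whenever $b\le Z_t^k\le2b$;*
- *action $k$ occurs in round $t$ with conditional probability at least $\zeta$ whenever $Z^k_t\ge b$.*

*Then, for every integer $t\ge1$,*
$$\mathbb P(T\le t)\le\mathbb P\big(\min_kZ_0^k<2b\big)+2e\sum_{s<2t}e^{-\theta b/\alpha_s}+2(1-\zeta)^t. \tag{5}$$

*Proof.* Fix $k$ and $s$, write $Z=Z^k$, and suppose $Z_s\ge2b$. Then $Z_{s+1}\ge2b-\alpha_s/\theta$. For $n>s$ put $\theta_n=\theta\alpha_n/\alpha_s\le\theta$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb E[e^{-\theta_n\xi_n^k}\mid\mathcal F_n]\le1$ whenever $b\le Z_n\le2b$.

Thus $\exp(-\theta Z_n/\alpha_s)$, started at $n=s+1$ and stopped as soon as $Z_n\notin[b,2b)$, is a supermartingale. The probability that it stops with $Z_n<b$ is at most $e^{1-\theta b/\alpha_s}$.

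Any passage from $[2b,\infty)$ to $(-\infty,b)$ by time $2t$ contains such an excursion for some $s<2t$. A union bound over $s$ and $k$ gives the middle term of (5). Finally, if $T\le t$, some action $k$ is absent from rounds $t,\dots,2t-1$. For each $k$, the probability that this happens while $Z^k$ stays at least $b$ is at most $(1-\zeta)^t$. ∎

**Lemma 4 (Each ring sustains its own action).** *Assume (A3). On $G_N$ with $N\ge N_0$, the hypotheses of Lemma 3 hold with $b=N/16$, $\zeta=1/20$ and some $\theta$ depending only on $F$. Moreover, $\mathbb P(\min_kZ_0^k<2b)\le2e^{-cN}$.*

*Proof.* We construct $Z^1$ on the sparse ring. After mirroring, the same construction gives $Z^0$ on the dense ring, and we then use the smaller of the two values of $\theta$.

So consider a ring of degree $d=2r$, where $r\in\{1,r_0\}$. Label its endpoint of the joining edge 0, and let $|i|$ be the cyclic distance from 0. In each game $v\ne0$ of this ring, player $i$ contributes with probability at least

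$$q_i=\phi(x_i),\qquad\text{where }\phi(x)=x+\eta x(1-x).$$

The function $\phi$ is increasing and concave on $[0,1]$, and it fixes 0 and 1. Choose $\rho>1$, and then an integer $L>r$, such that

$$(d+1)(\rho^r-1)\le\eta/8,\qquad 4(d+1)\rho^{r-L}\le\eta/32.$$

With the sum running over the ring, define

$$w_i=\min(1,\rho^{|i|-L}),\qquad Z=\sum_iw_iq_i,\qquad\theta=\frac{\eta}{256(d+1)^2}.$$

Condition on $\mathcal F_t$ and put $g_i=\mathbf 1\{U_i(t)\le q_i\}$.

**Case 1: the focal agent is a ring vertex $v\ne0$.** Let $\bar g_i$ be the average of $g_j$ over the co-players of $i$. Since $g_j\le a_j$, monotonicity and concavity of $\phi$ give $Z_{t+1}-Z_t\ge\alpha_t\xi$, where

$$\xi=\sum_{i\in N[v]}w_i(\phi(\bar g_i)-q_i)=\underbrace{\sum_{i\in N[v]} w_i(g_i-q_i)}_{\xi'}+\underbrace{\sum_{i\in N[v]} w_i(\phi(\bar g_i)-g_i)}_{\xi''}.$$

Let $D_v$ be the probability that $g$ is not constant on $N[v]$. If $g$ is constant there, then $\xi''=0$. Otherwise pick two players on whom $g$ differs. Each of the other $d-1$ players has $1/d\le\bar g_i\le1-1/d$. As $\sum\bar g_i=\sum g_i$,

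$$\sum_{i\in N[v]}(\phi(\bar g_i)-g_i)=\eta\sum_{i\in N[v]}\bar g_i(1-\bar g_i)\ge\eta\frac{(d-1)^2}{d^2}\ge\frac\eta4.$$

Since $|w_i-w_v|\le(\rho^r-1)w_v$, it follows that $\eta w_v/8\le\xi''\le2(d+1)w_v$ whenever $g$ is not constant on $N[v]$.

We have $\mathbb E\xi'=0$. Also $q_i(1-q_i)\le D_v$ for every player, so $\mathbb E\xi'^2\le4(d+1)w_v^2D_v$. Therefore $\mathbb E\xi\ge\eta w_vD_v/8$ and $\mathbb E\xi^2\le16(d+1)^2w_vD_v$, which gives

$$\mathbb E[\xi-\theta\xi^2]\ge\eta w_vD_v/16. \tag{6}$$

**Case 2: the focal agent is an endpoint of the joining edge.** Only ring vertices with $|i|\le r$ can be affected. By concavity, each $q_i$ falls by at most $\alpha_t$. So we may take $\xi=-(d+1)\rho^{r-L}$. The sum of $\xi-\theta\xi^2$ over these two games is at least $-\eta/32$.

In all other games we take $\xi=0$. In every case $|\xi|\le d+1\le1/\theta$.

Let $J=\{i:|i|\ge L\}$. This is an arc on which $w_i=1$, and it omits fewer than $2L$ ring vertices. If $N/16\le Z\le N/8$ and $N$ is large, then $\sum_Jq_i$ and $\sum_J(1-q_i)$ are both at least 2. If $g$ is not constant on $J$, it differs on two consecutive vertices of $J$. Hence

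$$\sum_{v\in J}D_v\ge1-\prod_Jq_i-\prod_J(1-q_i)\ge1-2e^{-2}>\frac12.$$

By (6), the games of Case 1 contribute at least $\eta/32$ in total, which offsets Case 2. Averaging over the focal agent proves the drift condition.

If $Z\ge N/16$, the focal agent contributes with probability at least $N^{-1}\sum_Jq_v\ge(Z-2L)/N\ge1/20$. Finally, $Z_0\ge\sum_Jx_i(0)$, and this sum has mean $N/4-O(1)$. Hoeffding's inequality gives $\mathbb P(Z_0<N/8)\le e^{-cN}$. ∎

*Proof of Propositions 1(ii) and 2(iii).* By Lemmas 3 and 4, there is $c_1>0$, depending only on $F$, such that on $G_N$

$$\mathbb P(T\le t)\le2e^{-c_1N}+2e\sum_{s<2t}e^{-c_1N/\alpha_s}+2(19/20)^t.$$

Take $c=c_1/10$. For constant $\alpha$ and $t=\lfloor e^{cN/\alpha}\rfloor$, the right side is at most $e^{-cN}$ once $N$ is large, uniformly in $\alpha$. If instead $\alpha_s\log(s+2)\le cN$ for all $s$, let $t\to\infty$. For large $N$ this gives

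$$\mathbb P(T<\infty)\le2e^{-c_1N}+2e\sum_{s\ge0}(s+2)^{-10}<\frac12.\qquad∎$$

### 3.4 Regular graphs, and metastability in irregular graphs

For power laws, the degrees of a given network can decide whether convergence is fast.

**Proposition 3.** *Let $F(u)=u^\beta$ with $\beta>0$.*

*(i) Suppose that all degrees are at least $1/\beta$, or that all are at most $1/\beta$. Then $\mathbb ET\le CN^9/\alpha^4$ for every constant rate $\alpha\le1/2$.*

*(ii) Suppose that the minimum degree is less than $1/\beta$ and the mean degree $\bar d$ is at least $1/\beta$. Then there is $c=c(G,\beta)>0$ such that $\mathbb P(T>e^{c/\alpha})\ge1/2$ for all small constant $\alpha$, and $\mathbb P(T=\infty)\ge1/2$ if $\alpha_t\le c/\log(t+2)$ for all $t$.*

Part (i) covers every regular network. In particular, each ring of $G_N$ converges in polynomial time on its own, and one joining edge makes the time exponential. For $\beta=1/4$, part (ii) covers every network with mean degree at least 4 and a vertex of degree at most 3. By Proposition 1(i), such a network has $\log\mathbb ET=\Theta(1/\alpha)$ as $\alpha\to0$.

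*Proof of (i).* After mirroring if necessary, each player contributes with some probability $q_i\le x_i$. The sum $S=\sum_Vx_i$ has increment $\alpha\sum_{K_t}(a_i-x_i)$. Given $\mathcal F_t$ and $v_t$, the expected increment of $S(3N-S)\in[0,2N^2]$ is therefore at most

$$-N\alpha\sum_{K_t}(x_i-q_i)-\alpha^2\sum_{K_t}q_i(1-q_i).$$

Since $x(1-x)\le q(1-q)+(x-q)$, summing over rounds gives

$$\mathbb E\sum_t\sum_{i\in K_t}\big[(x_i-q_i)+x_i(1-x_i)\big]\le2N^2/\alpha^2. \tag{7}$$

For a player $i$, the increment of $x_i(1-x_i)$ is

$$\alpha\big[y_i(1-y_i)+(1-\alpha)(x_i-y_i)^2-x_i(1-x_i)\big]\ge\frac\alpha2\big[x_i(1-y_i)-3x_i(1-x_i)\big].$$

Summing this over players and rounds and using (7) gives $\mathbb E\sum_tx_{v_t}(1-y_{v_t})\le CN^2/\alpha^2$. Given $\mathcal F_t$, the summand has mean at least

$$N^{-2}\sum_v\sum_{j\sim v}x_v(1-x_j)\ge N^{-2}x_{\max}(1-x_{\min}).$$

To see the last inequality, give the vertices independent Bernoulli$(x_i)$ marks, and choose a maximizer and a distinct minimizer of $x$. If these are marked 1 and 0, then some edge has marks 1 and 0. We conclude that $\mathbb E\sum_tx_{\max}(1-x_{\min})\le CN^4/\alpha^2$.

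Call an action *exceptional* if $q_i<U_i\le x_i$. By (7), the expected number of exceptional actions is at most $2N^2/\alpha^2$. Suppose $t+1$ is a switch and rounds $t,t+1$ contain no exceptional action. Then an earliest contribution in these two rounds has $U_i\le x_{\max}(t)$, and an earliest defection has $U_i>x_{\min}(t)$. This has conditional probability at most

$$2N\min(x_{\max},1-x_{\min})\le4Nx_{\max}(1-x_{\min}).$$

The expected number of switches is thus at most $CN^5/\alpha^2$.

The time $T$ is the sum of the finite gaps between successive switches, counted from round 0. After a switch at $s$, the next one is either $s+1$ or $\sigma_{s+1}$. By Lemma 2, each gap, counted as zero if infinite, has conditional mean at most $CN^4/\alpha^2$. Multiplying the two bounds proves (i). ∎

*Proof of (ii).* We apply Lemma 3 with $\xi=(Z_{t+1}-Z_t)/\alpha_t$. Choose $v$ with $\nu=\beta d_v<1$ and put $Z^1=\sum_{N[v]}x_i$. Counting gains from game $v$ only,

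$$\mathbb E[\xi\mid\mathcal F_t]\ge\frac1N\sum_{i\in N[v]}x_i^\nu-Z^1\ge\frac{(Z^1)^\nu}N-Z^1.$$

This is positive when $Z^1$ is small and positive.

For the other barrier put $u_i=1-x_i$. Expanding (1) near $u=0$ gives

$$\mathbb E[u(t+1)-u(t)\mid\mathcal F_t]=\frac{\alpha_t}N\big(Mu+O(|u|^2)\big),$$

where $M_{ii}=-(d_i+1)$ and $M_{ij}=\beta|N[i]\cap N[j]|$ for $i\ne j$. The matrix $M$ is symmetric and irreducible, with nonnegative off-diagonal entries. The degrees are not all equal, so strict convexity gives

$$\mathbf 1^\top M\mathbf 1=\sum_v(d_v+1)(\beta d_v-1)>N(\bar d+1)(\beta\bar d-1)\ge0.$$

Hence the largest eigenvalue $\mu$ of $M$ is positive. By the Perron–Frobenius theorem it has a positive eigenvector $w$. For $Z^0=w^\top u$ we obtain $\mathbb E[\xi\mid\mathcal F_t]=\mu Z^0/N+O((Z^0)^2)$.

Choose $b>0$ so small that both drifts are bounded below by a positive constant on $[b,2b]$, and that $\mathbb P(\min_kZ^k_0<2b)\le1/4$. The variables $\xi$ are bounded uniformly in the rates, so the first two hypotheses of Lemma 3 hold for small $\theta$. If $Z^1\ge b$, some belief is bounded away from 0. If $Z^0\ge b$, some belief is bounded away from 1. This gives the third hypothesis. Both claims now follow from (5) with $c=\theta b/10$. ∎

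## 4 Conclusion

### 4.1 Summary and discussion

When small groups favor contribution and large groups favor defection, in the sense of (A3), consensus can take $\exp(\Theta(N/\alpha))$ rounds, and no connected network is slower than this. The same barrier makes $N/\log t$ the critical order for a decreasing learning rate, and (3) is the exact condition for consensus on all networks. Decreasing rates can therefore make disagreement permanent, which answers the question in [1]. The conjecture of metastability in [1] is confirmed for an explicit class of networks, while the conjectured heavy tail does not occur at any fixed population size.

### 4.2 Future work

Our upper and lower bounds have different constants in the exponent, and we do not identify the limit of $\alpha\log\mathbb ET$ on a given network. The matching lower bound and the full characterization (3) rely on (A3). Proposition 3 leaves open the networks whose mean degree is below $1/\beta$ and whose maximum degree is above it.
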